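\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\hEE}{\hat{\EE}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Margin Bound for\\ Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we simplify the proof of the risk bound of Hussain, Shawe-Taylor and Marchand~\cite{hsm-11} for classifiers learned from a convex combination of $p$ kernels. Each kernel matrix is replaced by the \emph{rank-one} matrix with non-negative entries and the same diagonal, for which the required expectation can be computed exactly. This bounds the Rademacher complexity in a few lines, with no concentration inequality and no combinatorial estimate, and the resulting risk bound is tighter than the original. We also show that the bound of~\cite{hsm-11} needs a condition on the scale of the kernels, which is implicit in its proof. Our bound holds at every scale.
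\end{abstract}

\section{Introduction}

Background on multiple kernel learning (MKL) can be found in~\cite{cmr-10,hs-11}. The main theorem of~\cite{hsm-11} bounds the generalisation error of an MKL classifier, with the number of kernels $p$ entering only through $\sqrt{\ln p}$. Its proof starts from the standard margin bound. It then writes the function class as the convex hull of a union of $p$ balls, removes the convex hull, handles the union by a concentration inequality, and bounds the complexity of each ball by a trace.

In this note, we replace those four steps by one direct calculation (Theorem~\ref{thm:rad}). We also include a proof of the standard margin bound, so that no result of~\cite{hsm-11} is assumed. The only theorem we quote is McDiarmid's inequality, and it is used once, inside that standard bound.

One point about the statement should be made at the outset. The theorem of~\cite{hsm-11} has two parts. We prove the second, on normalised kernels, exactly as stated. The first is printed with no restriction on the kernels, although its proof uses $\kappa_j(x,x)\le 1$. We prove it under the weaker condition that the kernel matrices have trace at most the sample size, and deduce it from a bound valid for all kernels. With no restriction the printed inequality is false, as an example in Section~\ref{sec:disc} shows.

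\section{Detailed proof}

\subsection{Preliminaries}

A sample $\z=(z_1,\ldots,z_m)$, with $z_i=(x_i,y_i)$, is drawn iid from a distribution $\Dcal$ on $\Xcal\times\{-1,+1\}$. We write $\EE_\Dcal$ for expectation under $\Dcal$ and $\hEE$ for the average over $\z$. As is customary, all suprema that occur are assumed measurable.

\begin{definition}
A function $\kappa$ on $\Xcal\times\Xcal$ is a \emph{kernel} if $\kappa(x,x')=\langle\phi_\kappa(x),\phi_\kappa(x')\rangle$ for some map $\phi_\kappa$ from $\Xcal$ into a real Hilbert space. Its \emph{kernel matrix} on the sample is $K=[\kappa(x_i,x_l)]_{i,l=1}^m$.
\end{definition}

Fix base kernels $\kappa_1,\ldots,\kappa_p$ with kernel matrices $K_1,\ldots,K_p$, and put
\[
T=\max_{1\le j\le p}\tr K_j=\max_{1\le j\le p}\sum_{i=1}^m\kappa_j(x_i,x_i).
\]
Let $\Kcal_\con$ be the set of kernels $\sum_j\lambda_j\kappa_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. The classifiers of interest form the class
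\[
\Fcal_{\Kcal_\con}=\bigl\{x\mapsto\langle w,\phi_\kappa(x)\rangle \;\big|\; \|w\|\le1,\ \kappa\in\Kcal_\con\bigr\}.
\]
The \emph{true error} of $f$ is $\err(f)=\Pr_\Dcal(yf(x)\le0)$. For a margin $\gamma>0$, the \emph{clipped hinge function} is
\[
\Acal^\gamma(s)=\min\bigl(1,\max(0,1-s/\gamma)\bigr).
\]
It takes values in $[0,1]$, has Lipschitz constant $1/\gamma$, and satisfies $\err(f)\le\EE_\Dcal[\Acal^\gamma(yf(x))]$.

We use McDiarmid's inequality in the following form.

\begin{theorem}[\cite{m-89}]\label{thm:mcd}
Let $\Phi$ be a real function of $m$ independent random variables that changes by at most $c$ when any one argument is changed. Then for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Phi\le\EE\Phi+c\sqrt{\frac{m\ln(1/\delta)}{2}}\,.
\]
\end{theorem}

\subsection{Rademacher complexity bound for MKL}

Throughout, $\sigma=(\sigma_1,\ldots,\sigma_m)^\top$ is uniform on $\{-1,+1\}^m$ and independent of the data.

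\begin{definition}[Rademacher complexity]
The \emph{empirical Rademacher complexity} of a class $\Fcal$ of real functions on $\Xcal$ is
\[
\hat R_m(\Fcal)=\EE_\sigma\sup_{f\in\Fcal}\frac2m\sum_{i=1}^m\sigma_if(x_i).
\]
For functions of $(x,y)$, the same formula is used with $z_i$ in place of $x_i$.
\end{definition}

The first ingredient is the standard margin bound, which has nothing to do with kernels. We recall its proof for completeness: symmetrisation, followed by the contraction principle~\cite{lt-91}, proved as in~\cite{mz-03}.

\begin{theorem}[\cite{bm-02,kp-02}]\label{thm:margin}
Fix $\gamma>0$ and $\delta\in(0,1)$, and let $\Fcal$ satisfy $\sup_{f\in\Fcal}|f(x)|<\infty$ for each $x$. With probability at least $1-\delta$, for all $f\in\Fcal$,
\[
\err(f)\le\hEE[\Acal^\gamma(yf(x))]+\frac1\gamma\hat R_m(\Fcal)+3\sqrt{\frac{\ln(1/\delta)}{2m}}\,.
\]
\end{theorem}

\begin{proof}
Put $g_f(x,y)=\Acal^\gamma(yf(x))$, $\Gcal=\{g_f \mid f\in\Fcal\}$ and $\Delta=\sup_{g\in\Gcal}(\EE_\Dcal g-\hEE g)$. If $\z'$ is an independent copy of $\z$, then
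\[
\EE\Delta\le\EE\sup_{g}\frac1m\sum_i\bigl(g(z_i')-g(z_i)\bigr)
=\EE\sup_{g}\frac1m\sum_i\sigma_i\bigl(g(z_i')-g(z_i)\bigr)\le\EE\hat R_m(\Gcal),
\]
where the equality holds because swapping $z_i$ and $z_i'$ preserves the joint distribution. Changing one example moves $\Delta-\hat R_m(\Gcal)$ by at most $1/m+2/m$. By Theorem~\ref{thm:mcd}, this difference is at most $3\sqrt{\ln(1/\delta)/(2m)}$ with probability at least $1-\delta$.

It remains to show that $\hat R_m(\Gcal)\le\hat R_m(\Fcal)/\gamma$. For any bounded real function $u$ on $\Fcal$,
\begin{align*}
2\,\EE_{\sigma_i}\sup_f\bigl[u(f)+\sigma_ig_f(z_i)\bigr]
&=\sup_{f,f'}\bigl[u(f)+u(f')+g_f(z_i)-g_{f'}(z_i)\bigr]\\
&\le\sup_{f,f'}\bigl[u(f)+u(f')+|f(x_i)-f'(x_i)|/\gamma\bigr]\\
&=2\,\EE_{\sigma_i}\sup_f\bigl[u(f)+\sigma_if(x_i)/\gamma\bigr],
\end{align*}
since the symmetry between $f$ and $f'$ lets us drop the absolute value. Apply this for $i=1,\ldots,m$ in turn, with the other signs fixed and $u$ equal to the sum of the other terms.
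\end{proof}

The second ingredient contains everything that is specific to MKL. Set
\[
c_1=1,\qquad c_p=\sqrt{2\ln(2p)}\quad\text{for }p\ge2.
\]

\begin{theorem}\label{thm:rad}
For any base kernels and any sample,
\[
\hat R_m(\Fcal_{\Kcal_\con})\le\frac{2c_p}{m}\sqrt T .
\]
\end{theorem}

\begin{proof}
For a kernel $\kappa$ with matrix $K$, the supremum of $\langle w,\sum_i\sigma_i\phi_\kappa(x_i)\rangle$ over $\|w\|\le1$ is $\sqrt{\sigma^\top K\sigma}$. Since $\sigma^\top K\sigma$ is linear in $K$, it is largest over $\Kcal_\con$ at a base kernel. Hence $\hat R_m(\Fcal_{\Kcal_\con})=2\mu/m$, where
\[
\mu=\EE_\sigma\max_{1\le j\le p}\sqrt{\sigma^\top K_j\sigma}\,.
\]
As $\mu^2\le\sum_j\EE_\sigma\,\sigma^\top K_j\sigma\le pT$, we may assume that $p\ge2$ and $T>0$.

Every product of the $\sigma_i$ has mean $0$ or $1$. Therefore each term of
\[
\EE_\sigma\cosh\bigl(t\sqrt{\sigma^\top K\sigma}\bigr)=\sum_{k\ge0}\frac{t^{2k}}{(2k)!}\,\EE_\sigma\Bigl(\sum_{i,l}K_{il}\sigma_i\sigma_l\Bigr)^k
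\]
is a polynomial in the entries of $K$ with \emph{non-negative coefficients}. With $a_i=\sqrt{K_{ii}}$, the Cauchy--Schwarz inequality gives $|K_{il}|\le a_ia_l$, so no term decreases when $K$ is replaced by the rank-one matrix $aa^\top$. Thus
\begin{equation}\label{eq:cosh}
\EE_\sigma\cosh\bigl(t\sqrt{\sigma^\top K\sigma}\bigr)\le\EE_\sigma\cosh\Bigl(t\sum_i\sigma_ia_i\Bigr)=\prod_i\cosh(ta_i)\le e^{t^2\tr(K)/2},
\end{equation}
using the independence of the signs and $\cosh s\le e^{s^2/2}$. By Jensen's inequality, and bounding a maximum by a sum,
\begin{equation}\label{eq:max}
\tfrac12e^{t\mu}\le\cosh(t\mu)\le\sum_{j=1}^p\EE_\sigma\cosh\Bigl(t\sqrt{\sigma^\top K_j\sigma}\Bigr)\le p\,e^{t^2T/2}.
\end{equation}
At $t=\mu/T$ this reads $\mu^2\le2T\ln(2p)$.
\end{proof}

Combining the two ingredients gives the risk bound. Inequalities~\eqref{eq:first} and~\eqref{eq:second} below are the two parts of the main theorem of~\cite{hsm-11}.

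\begin{theorem}\label{thm:main}
Fix $\gamma>0$, $\delta\in(0,1)$ and arbitrary base kernels $\kappa_1,\ldots,\kappa_p$. With probability at least $1-\delta$, for all $f\in\Fcal_{\Kcal_\con}$,
\begin{equation}\label{eq:new}
\err(f)\le\hEE[\Acal^\gamma(yf(x))]+\frac{2c_p\sqrt T}{\gamma m}+3\sqrt{\frac{\ln(1/\delta)}{2m}}\,.
\end{equation}
On the same event, whenever $T\le m$ (for instance, if all $\kappa_j(x,x)\le1$),
\begin{equation}\label{eq:first}
\begin{split}
\err(f)\le\hEE[\Acal^\gamma(yf(x))]&+\frac1\gamma\left[\max_{1\le j\le p}\frac2m\sqrt{\sum_{i=1}^m\kappa_j(x_i,x_i)}+\sqrt{\frac{8\ln p}{m}}\right]\\
&+3\sqrt{\frac{\ln(2/\delta)}{2m}}\,.
\end{split}
\end{equation}
In particular, if the kernels are normalised, meaning that $\tr K_j=m$ for all $j$, and $\kappa_j(x,x)\le R^2$ for all $x$ and $j$, then
\begin{equation}\label{eq:second}
\err(f)\le\hEE[\Acal^\gamma(yf(x))]+\frac1\gamma\left[\frac{2R}{\sqrt m}+\sqrt{\frac{8\ln p}{m}}\right]+3\sqrt{\frac{\ln(2/\delta)}{2m}}\,.
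\end{equation}
\end{theorem}

\begin{proof}
Every $f\in\Fcal_{\Kcal_\con}$ has $|f(x)|\le\max_j\sqrt{\kappa_j(x,x)}$, so Theorems~\ref{thm:margin} and~\ref{thm:rad} give~\eqref{eq:new}. For the other two bounds, we have
\begin{align*}
\frac{2c_p\sqrt T}{m}&\le\frac{2\sqrt T}{m}\bigl(1+\sqrt{2\ln p}\bigr)\\
&\le\frac{2\sqrt T}{m}+\sqrt{\frac{8\ln p}{m}}\\
&\le\frac{2R}{\sqrt m}+\sqrt{\frac{8\ln p}{m}}\,.
\end{align*}
The first line is an equality for $p=1$. For $p\ge2$ it follows on squaring, because $2\ln2<3<1+2\sqrt{2\ln p}$. The second line uses $T\le m$ and gives~\eqref{eq:first}. The third uses $T\le mR^2$ and gives~\eqref{eq:second}.
\end{proof}

\section{Discussion}\label{sec:disc}

The earlier arguments discussed here all start from the standard margin bound, so the comparison concerns Theorem~\ref{thm:rad}. In our notation, they obtain the following factors in place of $c_p=\sqrt{2\ln(2p)}$, for $p\ge 2$:
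\[
1+\sqrt{2\ln p}\ \ \text{\cite{hsm-11}},\qquad
2\sqrt2+\sqrt{2\ln p}\ \ \text{\cite{mp-12}},\qquad
\sqrt{\tfrac{23}{22}\,e\,\lceil\ln p\rceil}\ \ \text{\cite{cmr-10}}.
\]
The proofs in~\cite{hsm-11} and in Maurer and Pontil~\cite{mp-12} bound the mean of each $\sqrt{\sigma^\top K_j\sigma}$ and then control its fluctuations by a further application of McDiarmid's inequality. Cortes, Mohri and Rostamizadeh~\cite{cmr-10} expand a high moment, estimate multinomial coefficients and optimise over an integer exponent. Kloft and Blanchard~\cite{kb-11} shorten that argument by quoting the Khintchine--Kahane inequality for the moment estimate. With their stated constants, neither of these two moment bounds gives~\eqref{eq:second} for large $p$. Kakade, Shalev-Shwartz and Tewari~\cite{kst-12} reach the order $\sqrt{\ln p}$ through the duality between strong convexity and smoothness. The proof of Theorem~\ref{thm:rad} needs none of these tools.

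Its closest relative is the proof in~\cite{cmr-10}, from which we take the entrywise Cauchy--Schwarz step. The simplification is to notice that this step produces a rank-one matrix, and to apply it to the whole series for $\cosh$, which then factorises, so that no moment has to be evaluated. Taking the hyperbolic cosine of a norm is a device used by Pinelis~\cite{p-94}, who derives exponential bounds of this kind for martingales in $2$-smooth spaces from a differential inequality. We do not claim that the estimate~\eqref{eq:cosh} is itself new. The passage to the maximum in~\eqref{eq:max} is the familiar argument of the finite class lemma~\cite{m-00}.

The same calculation also sharpens the data-dependent MKL bound of~\cite{mp-12}. Suppose that $T>0$ and let $p^*=\sum_j\tr(K_j)/T\in[1,p]$. Using $\cosh-1$ in place of $\cosh$ in~\eqref{eq:max}, and then the convexity of the exponential, we get
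\[
\cosh(t\mu)-1\le\sum_j\bigl(e^{t^2\tr(K_j)/2}-1\bigr)\le p^*\bigl(e^{t^2T/2}-1\bigr)\le p^*e^{t^2T/2}-1 .
\]
Hence $c_p$ may be replaced by $\sqrt{2\ln(2p^*)}$, where~\cite{mp-12} has $2\sqrt2+\sqrt{2\ln p^*}$.

Finally, we show that~\eqref{eq:first} cannot hold for kernels of arbitrary scale. Take $\gamma=1$, $\delta=1/2$, $r=10^4$ and $m=r^3$. Let $x$ be uniform on $\Xcal=\{1,\ldots,2m\}$ and let $y=1$. For each $S\subset\Xcal$ of size $r^2$, take the base kernel with the one-dimensional feature map $r\mathbf 1_S$. Then $p\le(2m)^{r^2}$ and $T\le r^2m$. The inputs of any sample are covered by $r$ disjoint sets $S_1,\ldots,S_r$ of size $r^2$. The average of their kernels has feature map $\sqrt r\,(\mathbf 1_{S_1},\ldots,\mathbf 1_{S_r})$, and the unit vector $w=(1,\ldots,1)/\sqrt r$ gives $f=\mathbf 1_{S_1\cup\cdots\cup S_r}$. This function has zero empirical loss and $\err(f)=1/2$, whereas the right-hand side of~\eqref{eq:first} is at most
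\[
\frac{2}{\sqrt r}+\sqrt{\frac{8\ln(2m)}{r}}+3\sqrt{\frac{\ln4}{2m}}<0.18 .
\]
The inequality therefore fails on every sample. For unrestricted kernels, the term containing $\ln p$ has to grow with their scale, as it does in~\eqref{eq:new}.

\end{document}
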